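# The vanishing-error entanglement cost under positive partial transpose operations is computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement cost is the amount of pure entanglement per copy needed to prepare many copies of a state with asymptotically vanishing error. Under operations with positive partial transpose (PPT), its zero-error variant is known to be computable. For the standard cost of a general state, only bounds and regularised expressions have been available. We prove that the standard PPT entanglement cost of every finite-dimensional bipartite state is computable. We express it as an infinite-dimensional convex minimisation over plurisubharmonic functions of a single-copy operator. We then show that the optimal rate for $n$ copies, at any error between $1/n$ and $1-1/n$, is within $Cn^{-1/200}$ of its limit, where $C$ is computable and depends only on the dimension. This gives an algorithm that reaches additive accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ for each fixed dimension. The running time is not polynomial in the dimension.

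---

***Introduction.***— The entanglement cost is one of the two basic operational measures of entanglement [1]. Under local operations and classical communication (LOCC) it equals the regularised entanglement of formation [2]. A regularised formula is not an algorithm, however. Each finite number of copies gives an upper bound, and nothing tells us when to stop.

PPT operations [3] are the standard relaxation of LOCC in which one hopes to do better, since every finite-size problem becomes a semi-definite program (SDP). Lami, Mele, and Regula [4] showed that the many-copy limit can be computed too, provided that the target is prepared *exactly*. This restriction changes the answer substantially. Already for pure states, the zero-error PPT cost is the Rényi-$1/2$ entropy of entanglement, whereas the standard cost is the von Neumann entropy.

Here we remove the restriction. The difficulty is that an approximate protocol may output any state near $\rho^{\otimes n}$, with correlations spread over all copies. We show that such correlations are described by a function of one single-copy operator, and that any such function can be realised, approximately, on a number of copies that we control.

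***PPT entanglement cost.***— Let $\rho$ be a state on $AB$, and set $D=|A||B|$ and $d=\min\{|A|,|B|\}\ge 2$. Let $\Gamma$ be the partial transpose. A channel $\Lambda$ is PPT if $\Gamma\circ\Lambda\circ\Gamma$ is also a channel. With $\Phi_K$ the maximally entangled state of Schmidt rank $K$, define
$$
E^{\delta}(\omega)=\min\big\{\ln K:\ \tfrac12\|\Lambda(\Phi_K)-\omega\|_1\le\delta,\ \Lambda\ \text{PPT}\big\},
$$
$$
E_{c,\mathrm{PPT}}(\rho)=\lim_{\delta\to0^+}\limsup_{n\to\infty}\tfrac1n E^\delta(\rho^{\otimes n}).
$$
Rates are in nats; divide by $\ln 2$ to obtain ebits. Since LOCC channels are PPT, $E_{c,\mathrm{PPT}}$ is a lower bound on the LOCC cost.

***Prior work.***— The zero-error cost was evaluated for states of zero bi-negativity by Audenaert, Plenio, and Eisert [5], and expressed as a regularised SDP by Wang and Wilde [6]. In [4] it was identified with the limit of a sequence of single-copy SDPs, the $\chi$-hierarchy. No fixed level suffices in all dimensions [7], but level $\lfloor D/2\rfloor$ does [8].

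Much less is known about $E_{c,\mathrm{PPT}}$, and the lack of a formula for it is pointed out in [9]. Several computable lower bounds exist [10–13], none of which is known to be tight in general. The closest result is due to Parentin and Ganardi [14]. They proved an exponential strong converse, and showed that preparing the correct marginals costs as much as preparing the tensor power. For full-rank states this gives SDP upper bounds that converge to the cost. We know of no earlier estimate of the speed of convergence, and of no computable sequence known to converge from below.

***Main results.***— Let $\mathcal L$ be the complex vector space of operators on one copy of $AB$. We abbreviate
$$
[P,Z,Q]:=\begin{pmatrix}P&Z\\Z^\dagger&Q\end{pmatrix}.
$$
Let $\mathcal D$ be the closure of the set of Hermitian $T_0\in\mathcal L$ that start a finite chain
$$
-T_{i+1}\le T_i^\Gamma\le T_{i+1}\quad(i=0,\dots,p),\qquad T_{p+1}=\mathbb 1. \tag{1}
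$$
These $T_0$ are the dual feasible points of the $\chi$-hierarchy. We need the complex version
$$
\mathcal W:=\{W\in\mathcal L:\ [P,W^\Gamma,Q]\ge0\ \text{for some }P,Q\in\mathcal D\}.
$$

A function is *plurisubharmonic* (psh) if it is upper semi-continuous and satisfies the sub-mean value inequality on every complex line. We call a psh function $u:\mathcal L\to[-\infty,\infty)$ a ***potential*** if

* **(P1)** $u(\mathbb 1)=0$, and $u(\lambda Z)=u(Z)+\ln|\lambda|$ for all $\lambda\in\mathbb C$;
* **(P2)** $2u(Z)\le u(P)+u(Q)$ whenever $[P,Z,Q]\ge0$.

Condition (P2) says that $e^u$ belongs to a class of matrix functions studied by Lieb [15]. A potential is ***tangent*** to $\rho$ if $u(e^H)\ge\operatorname{Tr}\rho H$ for all Hermitian $H$.

**Theorem 1 (Single-copy formula for the cost).** *For every finite-dimensional bipartite state $\rho$,*
$$
E_{c,\mathrm{PPT}}(\rho)=\min_{u}\ \max_{W\in\mathcal W}u(W), \tag{2}
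$$
*where the minimum is over the potentials tangent to $\rho$.*

The simplest tangent potential is $u(Z)=\ln|\operatorname{Tr}\rho Z|$. Its value in (2) is the zero-error cost of [4], as Proposition 4 below shows. Allowing a vanishing error therefore amounts to optimising over all other tangent potentials. The formula also produces converse bounds directly. For instance, every positive definite $T\in\mathcal W$ gives $E_{c,\mathrm{PPT}}(\rho)\ge\operatorname{Tr}\rho\ln T$.

The minimisation in (2) is infinite dimensional. What makes the cost computable is that the proof is quantitative.

**Theorem 2 (Speed of convergence).** *There is a constant $C_D$, computable from $D$, such that for all states $\rho$ of total dimension $D$, all $n\ge2$, and all $\delta\in[1/n,1-1/n]$,*
$$
\Big|\tfrac1nE^\delta(\rho^{\otimes n})-E_{c,\mathrm{PPT}}(\rho)\Big|\le C_D\,n^{-1/200}.
$$

This leads to the following algorithm.

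1. Choose $n\ge2$ with $(C_D+2)\,n^{-1/200}\le\varepsilon$.
2. Solve the SDP (4) below to additive accuracy $1/2$, using permutation symmetry.
3. Return $1/n$ times the logarithm of the result.

**Theorem 3 (Time to compute the cost).** *Given a state $\rho$ whose entries have rational real and imaginary parts, and a rational $\varepsilon>0$, the algorithm returns $E_{c,\mathrm{PPT}}(\rho)$ up to an additive error $\varepsilon$. For each fixed $D$, its running time is polynomial in $1/\varepsilon$ and in the length of the input.*

By the identities proved in [14], the same algorithm computes the vanishing-error PPT cost with correlated catalysts. For full-rank states it also computes the zero-error PPT cost with correlated catalysts.

***Discussion and conclusions.***— Under PPT operations, neither the many-copy limit nor the approximation error prevents the entanglement cost from being computed. The partial transpose enters our proof only through Proposition 4, which extends the result of [4] from tensor powers to all permutation-invariant operators. The rest of the argument concerns positivity alone.

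The algorithm is not practical as it stands. We have not optimised the exponent $1/200$, and the degree of the polynomial in Theorem 3 grows with $D$. We leave open whether the cost can be computed in time polynomial in $D$, and whether it is additive on products of different states. Both are true at zero error [4].

## END MATTER

***The quantifier $\kappa$.*** For a Hermitian bipartite operator $X$, let
$$
\kappa(X):=\min\{\operatorname{Tr}S:\ -S\le X^\Gamma\le S,\ S^\Gamma\ge0\}.
$$
This is a norm. Wang and Wilde [6, Proposition 2] proved that the least $K$ for which a PPT channel maps $\Phi_K$ exactly to a state $X$ satisfies $\kappa(X)-1\le K\le\kappa(X)+2$. Hence
$$
\Big|E^\delta(\omega)-\min\big\{\ln\kappa(X):\ X\text{ a state},\ \tfrac12\|X-\omega\|_1\le\delta\big\}\Big|\le\ln3. \tag{3}
$$
For $\omega=\rho^{\otimes n}$ and $\delta=1/2$, the minimum of $\kappa(X)$ is the SDP
$$
\begin{aligned}
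\min\big\{\operatorname{Tr}S:\ &X\ge0,\ \operatorname{Tr}X=1,\ -S\le X^\Gamma\le S,\ S^\Gamma\ge0,\\
&-T\le X-\rho^{\otimes n}\le T,\ \operatorname{Tr}T\le1\big\}.
\end{aligned} \tag{4}
$$

From now on, $C$ denotes a constant that is computable from $D$ and may change from line to line.

***Symbols.*** The *symbol* of an operator $X$ on $n$ copies is the polynomial
$$
\widehat X(Z):=\operatorname{Tr}XZ^{\otimes n},\qquad Z\in\mathcal L.
$$
We call $X$ *symmetric* if it commutes with all permutations of the copies. Tensor powers span the symmetric operators. So every homogeneous polynomial of degree $n$ on $\mathcal L$ is the symbol of exactly one symmetric operator.

**Proposition 4.** *Let $X$ be a Hermitian operator on $n\ge2$ copies. Then $\max_{\mathcal W}|\widehat X|\le\kappa(X)$. If $X$ is symmetric, then also $\kappa(X)\le n^C\max_{\mathcal W}|\widehat X|$.*

***From states to potentials.*** Write $c(u):=\max_{\mathcal W}u$. Compressing a tensor power of a block matrix shows that
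$$
[P,Z,Q]\ge0\ \Longrightarrow\ [P^{\otimes n},Z^{\otimes n},Q^{\otimes n}]\ge0. \tag{5}
$$
For a state $X$ this gives $|\widehat X(Z)|^2\le\widehat X(P)\widehat X(Q)$. Thus $u_X:=\frac1n\ln|\widehat X|$ is a potential, and Proposition 4 gives
$$
c(u_X)\le\tfrac1n\ln\kappa(X). \tag{6}
$$

Suppose that $\frac12\|X-\rho^{\otimes n}\|_1\le1-1/n$, and measure a Hermitian $H$ on every copy. Put $t=\|H\|_\infty\sqrt{2\ln(2n)/n}$. By Hoeffding's inequality, on $\rho^{\otimes n}$ the mean outcome is at least $\operatorname{Tr}\rho H-t$ with probability at least $1-1/(2n)$. On $X$ the same event has probability at least $1/(2n)$. Therefore
$$
u_X(e^H)\ge\operatorname{Tr}\rho H-\|H\|_\infty\sqrt{\tfrac{2\ln (2n)}{n}}-\tfrac{\ln (2n)}{n}. \tag{7}
$$

***From potentials to states.*** Our key technical result reverses this passage. Call a potential *$\varepsilon$-tangent* to $\rho$ if $u(e^H)\ge\operatorname{Tr}\rho H-\varepsilon$ for all Hermitian $H$ with $\|H\|_\infty\le1$.

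**Proposition 5.** *There is an $\varepsilon_0>0$, computable from $D$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $u$ be a potential that is $\varepsilon$-tangent to $\rho$. For every $n\ge\varepsilon^{-40}$ there is a state $X$ on $n$ copies with*
$$
\tfrac12\|X-\rho^{\otimes n}\|_1\le\tfrac1n,\qquad\tfrac1n\ln\kappa(X)\le c(u)+C\varepsilon^{1/5}.
$$

The threshold on $n$ does not depend on $u$, which may come from a protocol on far more than $n$ copies. Letting $n\to\infty$ and using (3), we obtain
$$
E_{c,\mathrm{PPT}}(\rho)\le c(u)+C\varepsilon^{1/5}\qquad\text{for every $\varepsilon$-tangent }u. \tag{8}
$$

Both propositions are proved in the Supplemental Material. Proposition 5 has a one-variable ancestor in a theorem of Bergweiler and Eremenko [16], who characterised limits of polynomials with positive coefficients by the inequality $u(z)\le u(|z|)$. The link between Cauchy–Schwarz inequalities and positivity of Hermitian forms goes back to Catlin and D'Angelo [17].

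*Proof of Theorem 1.* Letting $\varepsilon\to0$ in (8) gives $E_{c,\mathrm{PPT}}(\rho)\le c(u)$ for every tangent potential. It remains to find one that attains the cost.

By (3), there are states $X_n$ with $\frac12\|X_n-\rho^{\otimes n}\|_1\le\frac12$ and $\limsup_n\frac1n\ln\kappa(X_n)\le E_{c,\mathrm{PPT}}(\rho)$. Let $\bar u=\limsup_nu_{X_n}$, and let $u\ge\bar u$ be its upper semi-continuous regularisation. By Lemma S1 and (6),
$$
\bar u(Z)\le\ln\|Z\|_\infty,\qquad \bar u(Z)\le E_{c,\mathrm{PPT}}(\rho)+\ln\|Z\|_{\mathcal W},
$$
where $\|\cdot\|_{\mathcal W}$ is the norm with unit ball $\mathcal W$. Both bounds pass to $u$.

The $u_{X_n}$ are locally uniformly bounded above, so $u$ is psh. It satisfies (P1) and $c(u)\le E_{c,\mathrm{PPT}}(\rho)$, and it is tangent to $\rho$ by (7).

To check (P2), let $[P,Z,Q]\ge0$ and $t>0$. Then $[P+t\mathbb 1,Z',Q+t\mathbb 1]\ge0$ whenever $\|Z'-Z\|_\infty\le t$. Since $\bar u$ obeys (P2), we get $2u(Z)\le u(P+t\mathbb 1)+u(Q+t\mathbb 1)$. Now let $t\to0$ and use upper semi-continuity. ∎

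*Proof of Theorem 2.* Both quantities lie in $[0,\ln d]$, by teleportation. We may therefore assume that $n$ exceeds a computable threshold. Set $\varepsilon=n^{-1/40}$.

Apply Proposition 5 to a minimiser in (2). Together with (3) and $\delta\ge 1/n$, this gives $\frac1nE^\delta(\rho^{\otimes n})\le E_{c,\mathrm{PPT}}(\rho)+Cn^{-1/200}$.

Conversely, let $X$ attain the minimum in (3) for $\omega=\rho^{\otimes n}$. By (7), $u_X$ is $\varepsilon$-tangent to $\rho$. Then (8), (6), and (3) give $E_{c,\mathrm{PPT}}(\rho)\le\frac1nE^\delta(\rho^{\otimes n})+Cn^{-1/200}$. ∎

*Proof of Theorem 3.* The value of (4) is at least $1$. By (3) and Theorem 2, the error of the algorithm is at most $C_Dn^{-1/200}+(\ln6)/n<\varepsilon$.

For fixed $D$, the least admissible $n$ is polynomial in $1/\varepsilon$. Averaging over permutations, we may take $X,S,T$ symmetric. The symmetric operators have a basis of $\binom{n+D^2-1}{n}$ zero–one matrices $O_a$, one for each orbit of pairs of strings. The map $\Gamma$ permutes this basis. The traces of the $O_a$ and the coordinates of $\rho^{\otimes n}$ are computable in polynomial time.

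We test positivity through the regular representation, as in [18]. A symmetric Hermitian $Y$ is positive semi-definite if and only if $\operatorname{Tr}YM^\dagger M\ge0$ for all symmetric $M$: take $M$ to be its negative spectral projector. Equivalently, the polynomial-size matrix $(\operatorname{Tr}YO_a^\dagger O_b)_{a,b}$ must be positive semi-definite. Each $\operatorname{Tr}O_cO_a^\dagger O_b$ is a sum of multinomial coefficients over polynomially many types of triples of strings. So the feasible set has a polynomial-time separation oracle.

Adding the constraint $\operatorname{Tr}S\le3D^n$ does not change the optimum, and confines the feasible set to a ball of radius $2^{O(n)}$. Within the hyperplane $\operatorname{Tr}X=1$, the feasible set contains a ball of radius $2^{-O(n)}$ around
$$
X=\tfrac78\rho^{\otimes n}+\tfrac18D^{-n}\mathbb 1,\qquad T=\tfrac14\big(\rho^{\otimes n}+D^{-n}\mathbb 1\big),\qquad S=2\cdot\mathbb 1.
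$$
The ellipsoid method [19] therefore solves (4) to accuracy $1/2$ in polynomial time. ∎

A potential tangent to $\rho'$ is $\|\rho-\rho'\|_1$-tangent to $\rho$. Hence (8) and Theorem 1 give $|E_{c,\mathrm{PPT}}(\rho)-E_{c,\mathrm{PPT}}(\rho')|\le C\|\rho-\rho'\|_1^{1/5}$. Computability thus extends to all states with computable entries.

## SUPPLEMENTAL MATERIAL

## I. PRELIMINARIES

We write $k=D^2=\dim\mathcal L$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

### A. The sets $\mathcal D$ and $\mathcal W$

A chain (1) can be lengthened by appending identities, so $\mathcal D$ is convex. Along a chain, $T_i\ge0$ for $i\ge1$, and the traces are non-decreasing and end at $D$. Hence $\mathcal D$ is compact, and its elements have trace at most $D$. Also $\mathbb 1\in\mathcal D$.

It follows that $\mathcal W$ is compact, convex, and invariant under phases and adjoints. Its elements satisfy $|\operatorname{Tr}W|\le D$, and
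$$
\{W:\|W^\Gamma\|_\infty\le1\}\subseteq\mathcal W\subseteq\{W:\|W^\Gamma\|_\infty\le D\}.
$$
Thus $\mathcal W$ is the unit ball of a complex norm $\|\cdot\|_{\mathcal W}$, which is within a factor $C$ of $\|\cdot\|_2$.

### B. Input from the $\chi$-hierarchy

For $S\ge0$, let $\chi(S):=\max_{T\in\mathcal D}\operatorname{Tr}TS$. By the dual SDP derived in [4], this is the supremum of the levels $\chi_q(S)$ of the hierarchy. The Supplemental Material of [4] introduces a companion hierarchy $\kappa_q$ and proves, for all $q,n\ge1$,
$$
\kappa(S^{\otimes n})\le2q\,\kappa_q(S)^n,\qquad\kappa_q(S)\le\frac{\chi_q(S)}{1-(1-2/d)^q}.
$$
The first inequality is established there in showing that $\kappa_q$ bounds the zero-error cost. The second is part of the extended version of Theorem 1 of that paper. Choosing $q=dn$ and using $(1-e^{-2n})^{-n}\le2$, we obtain
$$
\kappa(S^{\otimes n})\le4dn\,\chi(S)^n. \tag{S1}
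$$

### C. Elementary properties of potentials

**Lemma S1.** *Every potential $u$ has the following properties.*

1. *$u(Z)\le\ln\|Z\|_\infty$ and $u(Z)\le c(u)+\ln\|Z\|_{\mathcal W}$. Moreover $c(u)\ge0$.*
2. *If $0\le P\le Q$, then $u(P)\le u(Q)$.*
3. *For Hermitian $H$, the function $t\mapsto u(e^{tH})$ is convex on $\mathbb R$.*

*Proof.* For 1, use $[\mathbb 1,Z,\mathbb 1]\ge0$ for contractions $Z$, homogeneity, and $\mathbb 1\in\mathcal W$. For 2, use $[Q,P,Q]\ge0$. For 3, the inequality $[e^{sH},e^{(s+t)H/2},e^{tH}]\ge0$ gives midpoint convexity, and the function is locally bounded by 2. ∎

## II. THE COST OF SYMMETRIC OPERATORS

### A. Decomposition into tensor powers

With a subexponential factor in place of the binomial coefficient, the next lemma is due to Finski [20]; see also [21]. We need a polynomial factor.

**Lemma S2.** *Let $\mathcal B$ be the unit ball of a complex norm on $\mathcal L$, and let $\mathcal B^\circ=\{J:|\operatorname{Tr}JZ|\le1\ \forall Z\in\mathcal B\}$. Every symmetric operator $X$ on $n$ copies satisfies*
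$$
X\in\binom{n+k-1}{n}\,\max_{\mathcal B}|\widehat X|\cdot\operatorname{conv}\{J^{\otimes n}:J\in\mathcal B^\circ\}.
$$

*Proof.* By approximation and compactness, we may assume that the norm is smooth away from $0$. For $\zeta\in\partial\mathcal B$, let $J_\zeta\in\mathcal B^\circ$ be the supporting functional with $\operatorname{Tr}J_\zeta\zeta=1$. The Cauchy–Leray formula for convex domains [22, Ch. IV, §3] states that, for every polynomial $f$ and every interior point $Z$,
$$
f(Z)=\int_{\partial\mathcal B}\frac{f(\zeta)}{(1-\operatorname{Tr}J_\zeta Z)^k}\,d\mu(\zeta).
$$
Here $\mu$ does not depend on $f$ or $Z$. Its density is a positive multiple of the determinant of the Levi form of $\partial\mathcal B$, so $\mu\ge0$ by convexity. Taking $f=1$ and $Z=0$ shows that $\mu$ is a probability measure.

Take $f=\widehat X$ and compare the terms of degree $n$ in $Z$. This gives
$$
X=\binom{n+k-1}{n}\int\widehat X(\zeta)\,J_\zeta^{\otimes n}\,d\mu(\zeta).
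$$
Finally, absorb an $n$th root of $\widehat X(\zeta)/\max_{\mathcal B}|\widehat X|$ into $J_\zeta$. ∎

On the operator-norm ball, a polynomial attains its maximum modulus at a unitary. This follows from the singular value decomposition and the maximum principle on the polydisc. Lemma S2 therefore gives
$$
\|X\|_1\le n^C\max_{U\text{ unitary}}|\widehat X(U)|\qquad(X\text{ symmetric},\ n\ge2). \tag{S2}
$$

### B. Proof of Proposition 4

*Lower bound.* Let $S$ be optimal for $\kappa(X)$, so that $S\ge0$ and $S^\Gamma\ge0$. By (5), the $n$th tensor powers of a chain (1) again form a chain. Thus
$$
\operatorname{Tr}ST_0^{\otimes n}\le\operatorname{Tr}S^\Gamma T_1^{\otimes n}\le\operatorname{Tr}ST_2^{\otimes n}\le\dots\le\operatorname{Tr}S.
$$
By continuity, $\operatorname{Tr}ST^{\otimes n}\le\operatorname{Tr}S$ for all $T\in\mathcal D$.

Let $[P,W^\Gamma,Q]\ge0$ with $P,Q\in\mathcal D$. For every phase $\lambda$ we have $[S,\lambda X^\Gamma,S]\ge0$. Its trace against $[P^{\otimes n},(W^\Gamma)^{\otimes n},Q^{\otimes n}]$ is non-negative. For a suitable $\lambda$ this gives
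$$
2|\widehat X(W)|\le\operatorname{Tr}SP^{\otimes n}+\operatorname{Tr}SQ^{\otimes n}\le2\kappa(X).
$$

*Upper bound.* By Lemma S2 and the convexity of $\kappa$, it suffices to show that $X_J:=\frac12\big(J^{\otimes n}+(J^\dagger)^{\otimes n}\big)$ satisfies $\kappa(X_J)\le8dn$ for every non-zero $J\in\mathcal W^\circ$.

Put $M=(J^\Gamma)^\dagger$, and let $(S,S')$ range over the pairs with $[S,M,S']\ge0$. Since $\mathcal D$ is compact and convex, the minimax theorem gives
$$
\inf_{S,S'}\big[\chi(S)+\chi(S')\big]=\sup_{P,Q\in\mathcal D}\ \inf_{S,S'}\big[\operatorname{Tr}PS+\operatorname{Tr}QS'\big].
$$
The inner infimum is $-\infty$ unless $P,Q\ge0$. In that case it is at most $2\|R\|_1$, where $R=P^{1/2}MQ^{1/2}$. Indeed, for invertible $P,Q$ we can take $S=P^{-1/2}|R^\dagger|P^{-1/2}$ and $S'=Q^{-1/2}|R|Q^{-1/2}$. In general, add $t\mathbb 1$ to $P$ and $Q$ and let $t\to0$.

For every unitary $U$, the operator $W=(P^{1/2}UQ^{1/2})^\Gamma$ belongs to $\mathcal W$, and $\operatorname{Tr}R^\dagger U=\operatorname{Tr}JW$. Hence $\|R\|_1\le1$.

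The infimum on the left is therefore at most $2$. It is attained, because $\chi(S)\ge\operatorname{Tr}S$. After rescaling $(S,S')\mapsto(tS,S'/t)$, we have $\chi(S)\le1$ and $\chi(S')\le1$.

By (5), $\pm X_J^\Gamma\le G:=\frac12(S^{\otimes n}+S'^{\otimes n})$. By (S1), $\kappa(G)\le4dn$. If $G'$ is optimal for $\kappa(G)$, then $G+G'^\Gamma$ is feasible for $\kappa(X_J)$, and its trace is at most $2\kappa(G)$. So $\kappa(X_J)\le8dn$. ∎

## III. TOOLS FROM COMPLEX ANALYSIS

Let $V$ be a $k$-dimensional Hilbert space, with norm $|\cdot|$ and inner product linear in the second argument. The constants in this section depend only on $k$.

We use two kinds of *forms of degree $n$*. The first are homogeneous polynomials $F(z)$ on $V$. The second are *kernels* $F(z,w)$, that is, polynomials in $(z,\bar w)$ that are homogeneous of degree $n$ in each variable. Accordingly, $\Sigma$ denotes the unit sphere or the product of two unit spheres, with its uniform probability measure.

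A kernel is *Hermitian* if $F(z,w)=\overline{F(w,z)}$. It is *positive* if $\sum_{i,j}\bar c_ic_jF(z_j,z_i)\ge0$ for all finite families $c_i\in\mathbb C$ and $z_i\in V$.

A *weight of degree $n$* is a psh function $\Psi\not\equiv-\infty$ of $z$, or of $(z,\bar w)$, defined for non-zero arguments. It must change by $n\ln|\lambda|$ when one argument is multiplied by $\lambda$.

### A. Cutting off a form

**Lemma S3 (Gluing).** *Let $F$ be a form and $\Psi$ a weight of the same degree. Let $\theta$ be a smooth function with values in $[0,1]$ that is invariant under complex rescaling of each argument. Suppose that $|F|\le e^\Psi$ wherever $\nabla\theta\ne0$. Then there is a form $\widetilde F$ of the same degree with*
$$
\int_\Sigma|\widetilde F-\theta F|^2e^{-2\Psi}\le C\sup_\Sigma|\nabla\theta|^2.
$$

*Proof.* We use the Hörmander–Demailly estimate [23]. Let a line bundle $L$ on a projective Kähler manifold $(M,\omega)$ carry a possibly singular metric of curvature at least $a\omega$, with $a>0$. Then every square-integrable $\bar\partial$-closed $(0,1)$-form $g$ with values in $K_M\otimes L$ equals $\bar\partial f$ for some $f$ with $\int|f|^2\le a^{-1}\int|g|^2$.

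Let $M$ be $\mathbb P^{k-1}$ or a product of two copies of it, with the Fubini–Study metric. Forms of degree $n$ are the holomorphic sections of $\mathcal O(n)$ or $\mathcal O(n,n)$. On this bundle, $e^{-2\Psi}$ is a metric of non-negative curvature. Let $L$ be its tensor product with $K_M^{-1}$. The curvature of $L$ is at least the Ricci form of $M$, which is a positive multiple of $\omega$ depending only on $k$.

Solve $\bar\partial f=F\,\bar\partial\theta$, and set $\widetilde F=\theta F-f$. ∎

We will often turn integral bounds into pointwise ones. Let $F$ be a possibly vector-valued form of degree at most $n$, where $n\ge2$. For any almost everywhere finite function $h$ and any $x\in\Sigma$,
$$
|F(x)|^2\le n^C\,\sup_{x'}e^{2h(x')}\int_\Sigma|F|^2e^{-2h}. \tag{S3}
$$
The supremum is over those $x'\in\Sigma$ whose components are within $n^{-2}$ of the components of $x$. To prove (S3), apply the sub-mean value inequality on balls of radius $n^{-2}/4$ and project radially to $\Sigma$. The projection changes $|F|$ by a bounded factor.

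### B. Absorbing an error into a positive kernel

Let $\varphi$ be continuous and psh on $V\setminus\{0\}$, with $\varphi(\lambda z)=\varphi(z)+\ln|\lambda|^2$. Equip homogeneous polynomials with the norm
$$
\|f\|^2=\int_\Sigma|f|^2e^{-N\varphi}.
$$
Let $(e_j)$ be an orthonormal basis in degree $N$, and let $K(z,w)=\sum_je_j(z)\overline{e_j(w)}$ be the Bergman kernel.

**Lemma S4 (Domination).** *Let $n=N+m$ with $N,m\ge1$. Let $\Delta$ be a Hermitian kernel of degree $n$ with $|\Delta(z,w)|\le e^{N(\varphi(z)+\varphi(w))/2}$ on $\Sigma$. Then the kernel $n^CK(z,w)\langle w,z\rangle^m+\Delta(z,w)$ is positive.*

Multiplying by a power of $\langle w,z\rangle$ to gain positivity is a device of Quillen [24]. In our application it appends copies of a state and symmetrises, like the blurring used for the generalised quantum Stein's lemma [25]. Related estimates on multiplication of sections appear in [20].

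*Proof.* Let $z_1,\dots,z_k$ be orthonormal coordinates, and put $q=k-1$. Skoda's division theorem [26] states the following for the unit ball, a psh function $\psi$, and $\alpha>1$. Every holomorphic $f$ for which the right-hand side below is finite can be written as $f=\sum_iz_if_i$, with $f_i$ holomorphic and
$$
\sum_i\int|f_i|^2|z|^{-2\alpha q}e^{-\psi}\le\frac{\alpha}{\alpha-1}\int|f|^2|z|^{-2\alpha q-2}e^{-\psi}.
$$

Take $\psi=N\varphi$, extended by $-\infty$ at the origin. Let $f$ be homogeneous of degree $N+j$ with $j\ge1$, and choose $\alpha q=j+k-\frac32$. The weights are invariant under phases, so we may replace each $f_i$ by its homogeneous part of degree $N+j-1$. Both integrands are then homogeneous of degree $1-2k$, and the radial integrals are finite and equal. Hence
$$
\sum_i\|f_i\|^2\le\frac{j+k-3/2}{j-1/2}\,\|f\|^2.
$$

The product of these factors over $j=1,\dots,m$ is at most $(2m+1)^{k-1}$. By iteration, every $f$ of degree $n$ with $\|f\|=1$ can be written as
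$$
f=\sum_{i_1,\dots,i_m}z_{i_1}\cdots z_{i_m}f_{i_1\dots i_m},\qquad\sum\|f_{i_1\dots i_m}\|^2\le(2m+1)^{k-1},
$$
where the $f_{i_1\dots i_m}$ have degree $N$. In other words, $f(z)=\langle\xi,\Xi(z)\rangle$, where $\Xi(z)=(e_j(z))_j\otimes z^{\otimes m}$ and $|\xi|^2\le(2m+1)^{k-1}$. Since $\langle\Xi(w),\Xi(z)\rangle=K(z,w)\langle w,z\rangle^m$, the Cauchy–Schwarz inequality shows that
$$
(2m+1)^{k-1}K(z,w)\langle w,z\rangle^m-f(z)\overline{f(w)}
$$
is positive.

Now diagonalise $\Delta(z,w)=\sum_a\mu_af_a(z)\overline{f_a(w)}$ in an orthonormal basis of degree $n$. The hypothesis gives $\sum_a\mu_a^2\le1$, and there are at most $n^C$ terms. Summing over $a$ proves the claim. ∎

## IV. THE KEY CONSTRUCTION: PROOF OF PROPOSITION 5

Fix $u$, $\varepsilon\le\varepsilon_0$, and $n\ge\varepsilon^{-40}$ as in the proposition. We take $\varepsilon_0$ small enough for the finitely many elementary inequalities used below, and this choice is computable from $D$. In particular, since $\varepsilon^{37}n\ge n^{3/40}$, every factor $n^C$ that occurs is at most $e^{\varepsilon^{37}n}$.

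We first smooth the potential, which moves $\rho$ to a nearby state $\sigma$ (Section A). We then build a positive kernel that approximates the one belonging to $\sigma^{\otimes n}$. We cut it off away from the diagonal to lower its cost, and show that positivity survives (Sections B–D). Finally we return from $\sigma$ to $\rho$ (Section E).

### A. Smoothing the potential

**Lemma S5.** *There are a state $\sigma$ and a potential $v$ tangent to $\sigma$ such that*
$$
c(v)\le c(u)+C\sqrt\varepsilon,\qquad\|\sigma-\rho\|_\infty\le C\sqrt\varepsilon,\qquad\sigma\ge\tfrac\varepsilon D\mathbb 1.
$$
*The function $\varphi(z):=v(z^\dagger z)$ is smooth and psh on $\mathcal L\setminus\{0\}$. On $\|z\|_2=1$, its derivatives of orders $1,2,3$ are bounded by $C\varepsilon^{-3}\ln(1/\varepsilon)$. Moreover,*
$$
\ln\|z\|_\infty^2-\ln(C/\varepsilon)\le\varphi(z)\le\ln\|z\|_\infty^2. \tag{S4}
$$

*Proof.* Fix a smooth probability density $\mu$ on the Hermitian matrices, supported on those with spectrum in $[2,3]$. Set
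$$
u_1(Z)=\int u\big(Z+\varepsilon(\operatorname{Tr}Z)E\big)\,\mu(E)\,dE.
$$
The maps inside $u$ are linear and completely positive. So $u_1$ is psh, has the homogeneity in (P1), and satisfies (P2). By Lemma S1, $u_1(\mathbb 1)\le3D\varepsilon$, and
$$
u_1(P)\ge\max\{u(P),\ln(\varepsilon\operatorname{Tr}P)\}\qquad(P\ge0).
$$

For Hermitian $P>-\varepsilon\mathbb 1$ of unit trace, we can write
$$
u_1(P)=\int u(E')\,\varepsilon^{-k}\mu\big((E'-P)/\varepsilon\big)\,dE'.
$$
On the support of the integrand, $\varepsilon\mathbb 1\le E'\le C\mathbb 1$, so $|u(E')|\le\ln(1/\varepsilon)$. Hence $u_1$ is smooth on this set of $P$, and its $j$th derivatives are bounded by $C\varepsilon^{-j}\ln(1/\varepsilon)$ for $j\le3$. By homogeneity, $u_1$ is smooth on a Hermitian neighbourhood of every non-zero $P\ge0$.

Next, minimise
$$
f(H)=u_1(e^H)-\operatorname{Tr}\rho H+\|H\|_2^2
$$
over Hermitian $H$ with $\|H\|_2\le1$. We have $f(0)\le3D\varepsilon$ and $f(H)\ge\|H\|_2^2-\varepsilon$. So a minimiser $H_0$ satisfies $\|H_0\|_2\le C\sqrt\varepsilon$, and is an interior point.

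Let $G$ be the gradient of $u_1$ at $e^{H_0}$. Monotonicity gives $G\ge0$, and homogeneity gives $\operatorname{Tr}Ge^{H_0}=1$. Stationarity reads
$$
\int_0^1e^{tH_0}Ge^{(1-t)H_0}\,dt=\rho-2H_0.
$$
Thus $\|G-\rho\|_\infty\le C\sqrt\varepsilon$. With $b=e^{H_0/2}$, define
$$
v(Z)=(1-\varepsilon)\big[u_1(bZb)-u_1(b^2)\big]+\varepsilon\ln\frac{|\operatorname{Tr}Z|}{D},\qquad\sigma=(1-\varepsilon)\,bGb+\tfrac\varepsilon D\mathbb 1.
$$
Then $v$ is a potential whose gradient at $\mathbb 1$ is the state $\sigma$. By Lemma S1(3), $v$ is tangent to $\sigma$.

For $W\in\mathcal W$, each argument of $u$ in $u_1(bWb)$ has $\mathcal W$-norm at most $1+C\sqrt\varepsilon$. Also $|u_1(b^2)|\le C\sqrt\varepsilon$ and $|\operatorname{Tr}W|\le D$. This gives the bound on $c(v)$. The derivative bounds and (S4) follow from the estimates on $u_1$ and from Lemma S1(1).

Finally, (P2) gives
$$
2v(w^\dagger z)\le\varphi(z)+\varphi(w),\quad\text{with equality if }w\text{ and }z\text{ are proportional}. \tag{S5}
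$$
So $\varphi(z)=\sup_{w\ne0}[2v(w^\dagger z)-\varphi(w)]$ is a continuous supremum of psh functions, and is therefore psh. ∎

From now on, $V$ is the space $\mathcal L$ with the inner product
$$
\langle w,z\rangle:=\operatorname{Tr}\sigma w^\dagger z.
$$
Unitaries $U$ are unit vectors of $V$, and $\varphi(U)=0$. We have $|z|\le\|z\|_2\le\sqrt{D/\varepsilon}\,|z|$. By Lemma S5 and homogeneity, in the norm of $V$,
$$
\text{the derivatives of $\varphi$ of orders }1,2,3\text{ are at most }\varepsilon^{-5}\text{ on }\tfrac12\le|z|\le2. \tag{S6}
$$
In particular, $n\varphi$ varies by at most $1$ over the neighbourhoods in (S3).

We fix the parameters
$$
m=\lceil\varepsilon n\rceil,\qquad N=n-m,\qquad r=\varepsilon^7,\qquad\beta=\varepsilon^{16},\qquad\eta=\varepsilon^{17}.
$$
We also fix a smooth function $\theta_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

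### B. Fitting the target under the potential

The state $\sigma^{\otimes N}$ corresponds to the kernel $\langle w^{\otimes N},z^{\otimes N}\rangle$. Its diagonal may be much larger than $e^{N\varphi}$, so we first modify $z^{\otimes N}$.

**Lemma S6.** *There is a homogeneous polynomial map $s:V\to\operatorname{Sym}^NV$ of degree $N$ such that, for all unitaries $U$ and all $z\ne0$,*
$$
|s(U)-U^{\otimes N}|^2\le n^Ce^{-\varepsilon^{36}n},\qquad|s(z)|^2\le n^Ce^{N\varphi(z)+\beta n/2}.
$$

*Proof.* Let
$$
\tau(z)=\Big\|\frac{D\,z^\dagger z}{\operatorname{Tr}z^\dagger z}-\mathbb 1\Big\|_2,\qquad\theta=\theta_0(4\tau/\eta).
$$
Then $|\nabla\theta|\le C\eta^{-1}\varepsilon^{-1/2}\le n$ on $\Sigma$. Define a weight of degree $N$ by
$$
2\Psi(z)=N\big[(1-\eta)\varphi(z)+\eta\ln\|z\|_\infty^2\big]-\varepsilon^{36}n.
$$

Suppose that $\tau(z)\le\eta/4$, and scale $z$ so that $\|z\|_\infty=1$. Then $z^\dagger z=e^{-H}$ with $H\ge0$. The matrix $Dz^\dagger z/\operatorname{Tr}z^\dagger z$ has mean eigenvalue $1$, and the largest deviation of an eigenvalue from $1$ lies between $\tau/\sqrt D$ and $\tau$. Hence
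$$
\frac{\tau}{2\sqrt D}\le\|H\|_\infty\le\eta.
$$
Put $\gamma=\operatorname{Tr}\sigma H\ge\varepsilon\|H\|_\infty/D$. Tangency gives $\varphi(z)\ge-\gamma$, and therefore
$$
\ln|z|^2\le\operatorname{Tr}\sigma(e^{-H}-\mathbb 1)\le-(1-\tfrac\eta2)\gamma\le(1-\eta)\varphi(z)-\tfrac12\eta\gamma. \tag{S7}
$$
Where $\nabla\theta\ne0$ we have $\tau\ge\eta/8$. There $N\eta\gamma/2\ge\varepsilon^{35}n/C\ge\varepsilon^{36}n$, so $|z|^N\le e^{\Psi(z)}$.

Apply Lemma S3 to each of the at most $n^C$ orthonormal coordinates of $z^{\otimes N}$ in $\operatorname{Sym}^NV$. We obtain $s$ with
$$
\int_\Sigma|s-\theta z^{\otimes N}|^2e^{-2\Psi}\le n^C.
$$
Within distance $n^{-2}$ of a unitary we have $\theta=1$ and, by (S4), $2\Psi\le C-\varepsilon^{36}n$. The proof of (S3) uses only the integral over this neighbourhood, so it gives the first claim.

By (S7), $\theta^2|z|^{2N}\le e^{2\Psi+\varepsilon^{36}n}$ everywhere. By (S4),
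$$
2\Psi+\varepsilon^{36}n\le N\varphi+n\eta\ln(C/\varepsilon)\le N\varphi+\beta n/2.
$$
So $\int_\Sigma|s|^2e^{-N\varphi}\le n^Ce^{\beta n/2}$, and (S3) gives the second claim. ∎

### C. Cutting off away from the diagonal

Let $K$ be the Bergman kernel of Section III B. By (S3), $K(z,z)\le n^Ce^{N\varphi(z)}$. Define the positive kernel
$$
F(z,w)=\Big[\langle s(w),s(z)\rangle+e^{-\beta n/2}K(z,w)\Big]\langle w,z\rangle^m \tag{S8}
$$
and the function
$$
\Theta(z,w)=\tfrac N2\big(\varphi(z)+\varphi(w)\big)+m\ln(|z||w|).
$$
Let $\alpha\in[0,\pi/2]$ be the angle given by $\cos\alpha=|\langle w,z\rangle|/(|z||w|)$. By Lemma S6 and the Cauchy–Schwarz inequality,
$$
|F|\le e^{\Theta+\beta n}\cos^m\alpha. \tag{S9}
$$
We have $\cos\alpha\le e^{-\alpha^2/2}$ and $mr^2/8\ge2\beta n$. Hence
$$
|F|\le e^{\Theta-\beta n}\qquad\text{whenever }\alpha\ge r/2. \tag{S10}
$$

**Lemma S7.** *There is a Hermitian kernel $\widetilde F$ of degree $n$ such that*
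$$
|\widetilde F-F|\le n^Ce^{\Theta-\beta n}\quad\text{everywhere}, \tag{S11}
$$
$$
|\widetilde F(UW,U)|\le e^{n(c(v)+C\varepsilon)}\quad\text{for all }W\in\mathcal W\text{ and unitaries }U. \tag{S12}
$$

*Proof.* We need a weight that stays close to $Nv(w^\dagger z)$ but agrees with $\Theta$, up to a constant, on a whole neighbourhood of the diagonal. Let $\mathcal G$ be the set of unitary operators $g$ on the Hilbert space $V$ with $\|g-\mathrm{id}\|\le r$. Set
$$
\Psi(z,w)=\max_{g\in\mathcal G}\Big\{Nv\big(w^\dagger g(z)\big)+\tfrac N2\big[\varphi(z)-\varphi(g(z))\big]\Big\}+m\ln(|z||w|)-\beta n.
$$

*The function $\Psi$ is a weight of degree $n$.* Fix $g\in\mathcal G$. The functions $v(w^\dagger g(z))$ and $\ln|w|$ are psh in $(z,\bar w)$. The function $h_g=\varphi-\varphi\circ g$ is invariant under complex scaling. By (S6), its second derivatives on the unit sphere are at most $Cr\varepsilon^{-5}=C\varepsilon^2$.

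At a unit vector $z$, the complex Hessian of $h_g$ in a direction $\xi$ is therefore at least $-C\varepsilon^2|\xi^\perp|^2$, where $\xi^\perp$ is the part of $\xi$ orthogonal to $z$. The complex Hessian of $\ln|z|^2$ is $|\xi^\perp|^2$. Since $m\ge\varepsilon N$, the function $Nh_g+m\ln|z|^2$ is psh.

Thus $\Psi$ is the maximum of a compact, jointly upper semi-continuous family of psh functions. So it is psh, and its homogeneity is immediate.

*Comparison with $\Theta$.* By (S5),
$$
\Psi\le\Theta-\beta n,\qquad\text{with equality whenever }\alpha\le r. \tag{S13}
$$
Indeed, if $\alpha\le r$, a rotation through the angle $\alpha$ belongs to $\mathcal G$ and maps $z$ to a multiple of $w$.

*Gluing.* Let $\theta=\theta_0(\alpha/r)$, so that $|\nabla\theta|\le C/r\le n$ on $\Sigma$. By (S10) and (S13), $|F|\le e^\Psi$ wherever $\nabla\theta\ne0$. Lemma S3 gives a kernel $\widetilde F$ with
$$
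\int_\Sigma|\widetilde F-\theta F|^2e^{-2\Psi}\le n^C. \tag{S14}
$$
By (S10), $(1-\theta)|F|\le e^{\Theta-\beta n}$. Together with (S13) and (S14), this yields
$$
\int_\Sigma|\widetilde F-F|^2e^{-2\Theta}\le n^Ce^{-2\beta n}.
$$
Now (S3) proves (S11).

*The bound on $\mathcal W$.* By (S9) and (S13), $\theta|F|\le e^{\Psi+2\beta n}$. So (S14) also gives $\int_\Sigma|\widetilde F|^2e^{-2\Psi}\le n^Ce^{4\beta n}$. By (S3) and homogeneity,
$$
|\widetilde F(z,w)|\le n^Ce^{2\beta n}\sup e^{\Psi(z',w')}.
$$
Here $z'$ and $w'$ have the same norms as $z$ and $w$, and lie within relative distance $n^{-2}$ of them.

Suppose that $0<|z|,|w|\le C$ and $w^\dagger z\in\mathcal W$. For such $z',w'$ and every $g\in\mathcal G$,
$$
\|w'^\dagger g(z')-w^\dagger z\|_{\mathcal W}\le Cr/\varepsilon,\qquad|h_g(z')|\le Cr\varepsilon^{-5},\qquad m\ln(|z'||w'|)\le C\varepsilon n.
$$
By Lemma S1(1), $\Psi(z',w')\le n(c(v)+C\varepsilon)$. Hence $|\widetilde F(z,w)|\le e^{n(c(v)+C\varepsilon)}$, which includes (S12).

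This last estimate and (S11) are both symmetric in $z$ and $w$, because $\mathcal W^\dagger=\mathcal W$ and $F$ is Hermitian. We may therefore replace $\widetilde F$ by its Hermitian part. ∎

### D. Recovering a positive operator

**Lemma S8.** *There is a symmetric operator $Y\ge0$ on $n$ copies with*
$$
\|Y-\sigma^{\otimes n}\|_1\le e^{-\varepsilon^{37}n},\qquad\max_{\mathcal W}|\widehat Y|\le e^{n(c(u)+C\sqrt\varepsilon)}.
$$

*Proof.* By (S11) and Lemma S4, the kernel
$$
n^Ce^{-\beta n}K(z,w)\langle w,z\rangle^m+\widetilde F(z,w)-F(z,w)
$$
is positive. Since $n^Ce^{-\beta n}\le e^{-\beta n/2}$, comparison with (S8) shows that $\widetilde F$ is positive.

Average over the Haar measure of the unitary group of $AB$:
$$
F_{\rm av}(z,w)=\int\widetilde F(Uz,Uw)\,dU.
$$
This kernel is Hermitian and positive. Let $Y$ be the symmetric operator with $\widehat Y(Z)=F_{\rm av}(Z,\mathbb 1)$. By invariance of the Haar measure,
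$$
F_{\rm av}(z,w)=\widehat Y(w^\dagger z)
$$
for unitary $w$. Both sides are polynomials in $\bar w$, so the identity holds for all $w$. In particular, $Y$ is Hermitian.

Every symmetric operator has the form $M=\sum_jc_jz_j^{\otimes n}$, and
$$
\operatorname{Tr}YM^\dagger M=\sum_{i,j}\bar c_ic_jF_{\rm av}(z_j,z_i)\ge0.
$$
Taking $M$ to be the negative spectral projector of $Y$ shows that $Y\ge0$.

The bound on $\mathcal W$ follows from (S12) and Lemma S5. On pairs of unitaries $\Theta=0$, so Lemma S6, (S8), and (S11) give
$$
|\widetilde F(U,U')-\langle U',U\rangle^n|\le n^Ce^{-\varepsilon^{36}n/2}.
$$
Since $\langle U,UZ\rangle=\operatorname{Tr}\sigma Z$, the same bound holds for $|\widehat Y(Z)-(\operatorname{Tr}\sigma Z)^n|$ at every unitary $Z$. Now apply (S2) to $Y-\sigma^{\otimes n}$. ∎

### E. Returning to the original state

It remains to convert $\sigma$ to $\rho$ at little cost. This needs care, because $\rho$ may be singular.

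Choose $\xi=C\sqrt\varepsilon$, with $C\ge1$, such that $\sigma\le\rho+\xi\mathbb 1$. As in [27], put
$$
G=\rho^{1/2}(\rho+\xi\mathbb 1)^{-1/2}.
$$
Then $0\le G<\mathbb 1$ and $G\sigma G\le\rho$. The number $p:=\operatorname{Tr}(\mathbb 1-G^2)\sigma$ satisfies $0<p\le D\xi$. Define the state $\omega=(\rho-G\sigma G)/p$ and the maps
$$
\mathcal A(Z)=GZG,\qquad\mathcal E(Z)=\operatorname{Tr}[(\mathbb 1-G^2)Z]\,\omega.
$$
Their sum is a channel that maps $\sigma$ to $\rho$.

Set $L=6D\xi n$ and $\zeta=\varepsilon^{1/5}$. Consider the trace non-increasing completely positive map
$$
\mathcal R=\sum_{I\subseteq\{1,\dots,n\},\ |I|\le L}\mathcal E^{\otimes I}\otimes\mathcal A^{\otimes I^c}.
$$
The distance $\|\mathcal R(\sigma^{\otimes n})-\rho^{\otimes n}\|_1$ is the probability that a binomial variable with parameters $(n,p)$ exceeds $L$. By the Chernoff bound, it is at most $2^{-L}$. The sum has at most $(en/L)^L\le e^{\zeta^2n}$ terms.

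We now approximate tensor powers of $G$ using operators close to the identity. Let $\mathcal I$ be the arc of the unit circle centred at $1$ with normalised length $\zeta$. Let $f$ be the outer function on the disc with $f(0)>0$ and boundary modulus
$$
|f|=e^{2\zeta(1-\zeta)n}\ \text{ on }\mathcal I,\qquad|f|=e^{-2\zeta^2n}\ \text{ elsewhere}.
$$
The boundary mean of $\ln|f|$ is zero, so $f(0)=1$.

For $|t|=1$, the operator $G_t=G+t(\mathbb 1-G)$ is a contraction. For $t\in\mathcal I$ it satisfies $\|G_t-\mathbb 1\|_\infty\le\pi\zeta$. With $dt$ the normalised measure on the circle, the mean value property gives $G^{\otimes j}=\int f(t)G_t^{\otimes j}\,dt$. Hence
$$
\widetilde G_j:=\int_{\mathcal I}f(t)\,G_t^{\otimes j}\,dt\qquad\text{satisfies}\qquad\|\widetilde G_j-G^{\otimes j}\|_\infty\le e^{-2\zeta^2n}.
$$

In $\mathcal R$, replace each $\mathcal A^{\otimes I^c}$ by the map $\widetilde G_j(\cdot)\widetilde G_j^\dagger$ with $j=n-|I|$. Apply the resulting completely positive map to the operator $Y$ of Lemma S8. The output $Y'$ is positive semi-definite and symmetric, and
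$$
\|Y'-\rho^{\otimes n}\|_1\le3e^{-\zeta^2n}\|Y\|_1+e^{-\varepsilon^{37}n}+2^{-L}\le\tfrac1n. \tag{S15}
$$

To bound its symbol, fix $W\in\mathcal W$ and let $[x^j]$ denote the coefficient of $x^j$. Then
$$
\widehat{Y'}(W)=\sum_{0\le j\le L}\iint_{\mathcal I^2}f(t)\overline{f(t')}\ [x^j]\,\widehat Y\Big(G_{t'}^\dagger WG_t+x\,(\operatorname{Tr}\omega W)(\mathbb 1-G^2)\Big)\,dt\,dt'.
$$
For $|x|=\zeta$, the argument of $\widehat Y$ has $\mathcal W$-norm at most $1+C\zeta$. Cauchy's estimate and $\zeta^{-L}\le e^{\zeta n}$ therefore give
$$
\max_{\mathcal W}|\widehat{Y'}|\le(L+1)\,e^{4\zeta n}\,\zeta^{-L}(1+C\zeta)^n\max_{\mathcal W}|\widehat Y|\le e^{n(c(u)+C\zeta)}.
$$

Finally, set $X=Y'/\operatorname{Tr}Y'$. By (S15), $\frac12\|X-\rho^{\otimes n}\|_1\le1/n$. By Proposition 4, $\frac1n\ln\kappa(X)\le c(u)+C\varepsilon^{1/5}$. This completes the proof of Proposition 5. ∎
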